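\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimal Sybil-Proof Rebates for Networks of Market Makers with Observable Convex Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazorra and Della Penna showed that a symmetric Sybil-proof rebate, computed from the Maximal Extractable Value (MEV) of each coalition, cannot guarantee $n$ players more than a fraction $n/2^{n-1}$ of the value they create. Their motivating attack is a liquidity provider who routes a pool through a fake token. We ask what can be returned when the mechanism reads the trading curves but still cannot recognize fake tokens. For convex trading sets, and attacks that preserve the attacker's aggregate trading set, the best fraction that can be guaranteed without deficit is exactly $(d+1)/2^d$. Here $d$ is the dimension of the set of competitive divisions of the arbitrage profit. An optimal rebate pays at the centroid of this set, with a discount, and is Sybil-proof by Berwald's inequality. Connected networks of constant-product pools have $d=0$, so all of their arbitrage can be returned, however many providers there are. In these networks a provider who holds at most a share $s<1$ of each pool, and who may also withdraw liquidity, gains at most a factor $1/(1-s)$.
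\end{abstract}

\section{Introduction}

When the prices of several Constant Function Market Makers (CFMMs) disagree, a block builder can trade around a cycle and keep the difference. This is a basic form of Maximal Extractable Value (MEV) \cite{daian}, and it is paid for by the liquidity providers (LPs). A builder who wishes to give it back must decide how to divide it, knowing that identities and tokens can be created for free.

Mazorra and Della Penna \cite{MD} observed that the Shapley value fails at this task. An LP who replaces one pool by two pools, joined by a token of its own making, is counted twice. They went on to study rebates that depend only on the MEV of each coalition. They proved that a symmetric Sybil-proof rebate returns at most a fraction $n/2^{n-1}$ of the MEV when all $n$ players are needed, and that only the trivial rebate is also collusion-proof. An arbitrage cycle needs all of its pools, so the outlook for LP rebates seems poor.

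However, the builder knows more than the MEV of each coalition. The curves are public, and it has to read them to find the arbitrage. This suggests the following question.

\begin{quote}
\emph{How much of the arbitrage can a Sybil-proof rebate return if it sees the curves, but cannot tell real tokens from fake ones?}
\end{quote}

We show that the formula of \cite{MD} survives with a different parameter. After the arbitrage, each LP has suffered a loss measured at the final prices, and these losses add up to the MEV. If the curves have kinks, the final prices need not be unique, and the possible loss vectors form a convex set of some dimension $d$. The optimal fraction is $(d+1)/2^d$. Thus the number of players is replaced by $d+1$, which equals one for almost all choices of liquidity depths.

As in the definition of Sybil-proofness in \cite{MD}, each player's contribution is held fixed: its false identities must together offer the same trades as before. Section~\ref{sec:withdraw} treats players who may also withdraw liquidity. We ignore gas costs.

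\subsection{Related work}

The closest work is \cite{MD}, together with the same authors' study of dividing a fixed prize \cite{cost}. The halving recursion in our upper bound comes from these papers. Their results concern operators on set functions, and ours do not contradict them, since we use more information and hold more of the attacker's contribution fixed. For set functions, axioms on merging players appear in Lehrer's characterization of the Banzhaf value \cite{lehrer}. Burnat and Davidson \cite{burnat} study the conflict between Shapley payments and false names in data markets.

Several later mechanisms redistribute MEV. Rasheed et al.\ \cite{rasheed} use the Shapley value for private order flow. RediSwap \cite{rediswap} elicits arbitrageurs' beliefs about an external price and refunds the users and LPs of a CFMM. Otter \cite{otter} is a two-asset batch market maker that is Sybil-proof for traders and builders. Devorsetz and Herlihy \cite{DH} keep the arbitrage surplus of a whole network inside its pools by rebalancing them. Their objective has one factor per pool, so it depends on how liquidity is divided among pools. We know of no earlier rebate for networks that resists fake tokens and avoids the exponential loss in $n$.

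Our tools are classical. The convex program for arbitrage and its dual are in \cite{routing,dual}. Paying at dual prices is Owen's solution for linear production games \cite{owen}, axiomatized in a different way in \cite{gellekom}. The set of such payments is Aubin's core of a fuzzy game \cite{aubin}. The centroid of the core was proposed as a solution concept in \cite{corecenter}. The lattice of competitive prices is familiar from markets with substitutes \cite{shapleyshubik,topkis}. Our characterization of collusion-proof rebates combines the replication argument of Debreu and Scarf \cite{debreu} with the derivation of proportional sharing from merging and splitting \cite{oneill}. The main new steps are the link between Sybil-proofness and Berwald's inequality \cite{berwald}, and an upper bound that holds even when the operator can distinguish the players by their curves.

\subsection{Our contributions}

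All results are for convex trading sets. A market is \emph{connected} if every token can be bought with the num\'eraire.

\begin{itemize}
\item \textbf{The centroid rebate.} We give a Sybil-proof operator without deficit that returns at least a fraction $(d+1)/2^d$ of the MEV in every market (Theorem~\ref{thm:centroid}). It returns everything in connected markets of smooth pools.
\item \textbf{Optimality.} For each $d$, no Sybil-proof operator without deficit guarantees more on all markets, even if it is not symmetric (Theorem~\ref{thm:upper}). The hard instances are not connected. For connected markets with $d\ge2$ we prove the weaker upper bound $(d+1)/(2d)$.
\item \textbf{Two-token pools.} A second Sybil-proof operator returns everything in every connected market of two-token pools, including pools with kinks (Theorem~\ref{thm:two}).
\item \textbf{The trilemma revisited.} On markets with $d=0$, exactly one operator is efficient, Sybil-proof and collusion-proof. On the class of all markets, the last two properties and no deficit force zero payments (Theorem~\ref{thm:trilemma}).
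\item \textbf{Withdrawals.} Exact immunity to withdrawals on all markets brings back the bound $n/2^{n-1}$, even when $d=0$. In connected constant-product markets, an LP with at most a share $s<1$ of each pool gains at most a factor $1/(1-s)$ against the centroid rebate (Section~\ref{sec:withdraw}).
\end{itemize}

Proofs not given in the text are in the appendix.

\section{Example: Fake tokens in a triangle}\label{sec:example}

We put numbers on the triangle of \cite{MD}. There are three constant-product pools without fees, and $A$ is the num\'eraire. The pools $A$--$B$ and $B$--$C$ have reserves $(36,36)$, and the pool $C$--$A$ has reserves $(36,144)$. The best arbitrage turns $12$ units of $A$ into $24$. At prices $p$, a pool with reserves $(R_a,R_b)$ loses $(\sqrt{p_aR_a}-\sqrt{p_bR_b})^2$. The final prices satisfy $\sqrt{p_B}=4/3$ and $\sqrt{p_C}=5/3$, so each pool loses $4$.

Now the first LP creates a token $D$ and replaces its pool by pools $A$--$D$ and $D$--$B$, each with reserves $(72,72)$. These offer the same trades between $A$ and $B$ as before. Its Shapley payment rises from $4$ to $6$. Its loss does not change, because $\sqrt{p_D}=7/6$ and each new pool loses $2$. Refunding losses therefore returns all $12$ units and makes the attack useless. The four pools are interchangeable in the cooperative game, but their curves tell them apart.

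The difficulty appears with kinks. Replace the pools by three divisible limit orders, which exchange one $A$ for one $B$, one $B$ for one $C$, and one $C$ for two $A$. The MEV is $1$. All prices with $1\le p_B\le p_C\le 2$ clear the market, and the losses $(p_B-1,\,p_C-p_B,\,2-p_C)$ fill a triangle. Its centroid pays $1/3$ to each LP. A fake token turns the triangle into a tetrahedron, whose centroid pays the attacker $1/2$. If we discount the triangle by $3/4$ and the tetrahedron by $1/2$, the attacker gets $1/4$ in both cases. We will see that these discounts work for every convex set of the same dimension.

\section{Market Preliminary}

Let $\A$ be a finite set of tokens containing the num\'eraire $0$. A trade is a vector $x\in\R^\A$, where $x_a>0$ means that the trader receives token $a$. We write $e_a$ for the unit vectors.

\begin{definition}
A \emph{position} is a closed convex set $T\subseteq\R^\A$ that contains $0$, is bounded above, and allows free disposal: $T-\R^\A_+\subseteq T$. It \emph{does not trade} token $a$ if it is the product of $(-\infty,0]$ in coordinate $a$ with a set in the other coordinates. A \emph{market} $M$ consists of $\A$, a finite non-empty set $N$ of players, and a position $T_i$ for each $i\in N$.
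\end{definition}

CFMMs with concave increasing trading functions are positions, as are divisible limit orders. A share $s>0$ of a pool $T$ is the position $sT$, and a portfolio is a sum of positions. Such a sum is closed, because the summands of a convergent sequence are bounded above and hence bounded.

If the liquidity of each player $i$ is scaled by $\lambda_i\ge0$, the MEV is
\[
V_M(\lambda)=\max\Big\{x_0 : x\in\sum_{i\in N}\lambda_iT_i,\ x_a\ge0\text{ for all }a\neq0\Big\}.
\]
This function is non-negative, non-decreasing, positively homogeneous and concave. We drop the subscript when the market is clear. The cooperative game of \cite{MD} is $v(S)=V(\one_S)$, and the amount to be divided is $v(N)=V(\one)$.

The \emph{loss} of player $i$ at $p\in\R^\A_+$ is $h_i(p)=\sup_{x\in T_i}p\cdot x$. Let $\Pi=\{p\ge0:p_0=1\}$. The set $Q(M)$ of \emph{clearing prices} consists of the minimizers of $H=\sum_ih_i$ on $\Pi$. The market is \emph{connected} if for each $a\ne0$ some $x\in\sum_iT_i$ has $x_a>0$ and $x_b\ge0$ for all $b\ne0$. In other markets clearing prices may fail to exist, so we define the possible divisions directly.

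\begin{definition}
The set of \emph{competitive divisions} of $M$ is
\[
P(M)=\{\pi\in\R^N:\ \pi\cdot\one=V(\one),\ \ \pi\cdot\lambda\ge V(\lambda)\text{ for all }\lambda\ge0\}.
\]
The \emph{indeterminacy} $d(M)$ is the dimension of $P(M)$.
\end{definition}

\begin{lemma}\label{lem:basic}
For every market $M$:
\begin{enumerate}
\item $V(\lambda)=\inf_{p\in\Pi}\sum_i\lambda_ih_i(p)$.
\item $P(M)$ is the superdifferential of $V$ at $\one$. It is a non-empty compact convex subset of $\R^N_+$, and $d(M)\le\min\{|N|,|\A|\}-1$.
\item If $M$ is connected, then $Q(M)$ is non-empty and compact, and $P(M)=\{(h_i(p))_{i\in N}:p\in Q(M)\}$.
\end{enumerate}
\end{lemma}

Call a position $T$ \emph{smooth} if, for each $x\in T$, the vectors $p\ge0$ for which $x$ maximizes $p\cdot x$ over $T$ lie on a single ray when restricted to $\supp x$. A constant-product pool is smooth with or without fees, since a fee creates a kink only at the zero trade.

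\begin{proposition}\label{prop:smooth}
If $M$ is connected and each position is a finite sum of smooth positions, then $d(M)=0$. For an arbitrary market and almost every $\lambda\in\R^N_{>0}$, the market $(\lambda_iT_i)_{i\in N}$ has $d=0$.
\end{proposition}

We now describe the attacks.

\begin{definition}
Let $M'$ be a market with tokens $\A'$ and players $N'$. Let $\emptyset\ne K\subseteq N'$, and let $F\subseteq\A'\setminus\{0\}$ be a possibly empty set of tokens that no player outside $K$ trades. Delete the tokens in $F$, and replace $K$ by one player, with any name $\kappa\notin N'\setminus K$, holding
\[
T_\kappa=\Big\{y\in\R^{\A'\setminus F}:(y,0)\in\sum_{j\in K}T_j\Big\}.
\]
The resulting market $M$ is a \emph{merger} of $M'$, and $M'$ is a \emph{Sybil extension} of $M$.
\end{definition}

Here $K$ is the set of false identities and $F$ the set of fake tokens. The attacker may use any number of each, with arbitrary curves. The mechanism is told neither $K$ nor $F$.

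\begin{lemma}\label{lem:project}
Let $M$ be a merger of $M'$, and let $L:\R^{N'}\to\R^N$ replace the coordinates in $K$ by their sum. Then the two markets have the same MEV, and $L(P(M'))=P(M)$.
\end{lemma}

\section{Sybil-proof rebates}

A \emph{rebate operator} $\varphi$ assigns to each market a vector $\varphi(M)\in\R^N_+$. Its welfare is $W(\varphi,M)=\sum_i\varphi_i(M)$. We use the following versions of the properties in \cite{MD}.

\begin{itemize}
\item \textbf{No-deficit (ND)}: $W(\varphi,M)\le v(N)$. If equality holds, $\varphi$ is \textbf{efficient} at $M$.
\item \textbf{Symmetry (S)}: if exchanging $\lambda_i$ and $\lambda_j$ leaves $V_M$ unchanged, then $\varphi_i(M)=\varphi_j(M)$.
\item \textbf{Sybil-proofness (SP)}: $\sum_{j\in K}\varphi_j(M')\le\varphi_\kappa(M)$ for every merger $M$ of $M'$.
\item \textbf{Collusion-proofness (CP)}: the reverse inequality holds for every merger.
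\item \textbf{Separability (SE)}: $\varphi_i(M)\ge v(\{i\})$ for all $i$.
\end{itemize}

Our symmetry is weaker than that of \cite{MD}, which compares players only through $v$.

\subsection{The centroid rebate}

Write $\gamma_d=(d+1)/2^d$, so that $\gamma_0=\gamma_1=1$, $\gamma_2=3/4$ and $\gamma_3=1/2$. Let $\cen(P)$ be the centroid of a compact convex set $P$ with respect to Lebesgue measure on its affine hull.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}\texttt{Centroid rebate} $\rho$\end{center}
\begin{enumerate}
\item Compute $P=P(M)$ and its dimension $d$.
\item For each player, compute the least competitive payment $\lo_i(M)=\min_{\pi\in P}\pi_i$.
\item Pay $\rho_i(M)=(1-\gamma_d)\,\lo_i(M)+\gamma_d\cen(P)_i$.
\end{enumerate}
\end{minipage}}
\end{center}

The part of a loss on which all competitive divisions agree is refunded in full, and only the remainder is discounted. By Lemma~\ref{lem:project}, an attack replaces $P$ by a convex set that projects onto it. The next lemma bounds how far this can move the centroid.

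\begin{lemma}\label{lem:centroid}
Let $P'$ and $P$ be non-empty compact convex sets of dimensions $d'$ and $d$, and let $L$ be an affine map with $L(P')=P$. If $\ell$ is affine and non-negative on $P$, then
\[
\gamma_{d'}\,\ell(L\cen(P'))\le\gamma_d\,\ell(\cen(P)).
\]
\end{lemma}

\begin{proof}
If $d'=d$, then $L$ is an isomorphism of the affine hulls and preserves centroids. Otherwise, $L$ factors on the affine hull of $P'$ into maps that each lower the dimension by one, and $\ell$ pulls back to a non-negative affine function on each intermediate image. So we may assume $d'=d+1$. The case $d=0$ is immediate, so let $d\ge1$.

Berwald's inequality \cite{berwald} states that if $g\ge0$ is concave on a $d$-dimensional convex body and $\E$ denotes the average over the body, then $\big(\binom{d+r}{d}\E[g^r]\big)^{1/r}$ is non-increasing in $r>0$. Comparing $r=1$ with $r=2$ gives
\[
\E[g^2]\le\frac{2(d+1)}{d+2}\,\E[g]^2=\frac{\gamma_d}{\gamma_{d+1}}\,\E[g]^2 .
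\]
Let $f(\pi)$ be the length of the segment $P'\cap L^{-1}(\pi)$. Since $P'$ is convex, $f$ is concave on $P$. By Fubini's theorem, the Cauchy--Schwarz inequality, and Berwald's inequality for both $f$ and $\ell$,
\[
\ell(L\cen(P'))=\frac{\E[f\ell]}{\E[f]}\le\frac{\sqrt{\E[f^2]\,\E[\ell^2]}}{\E[f]}\le\frac{\gamma_d}{\gamma_{d+1}}\,\E[\ell]=\frac{\gamma_d}{\gamma_{d+1}}\,\ell(\cen(P)).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:centroid}
The operator $\rho$ satisfies \textbf{(ND)}, \textbf{(S)}, \textbf{(SP)} and \textbf{(SE)}. In every market,
\[
W(\rho,M)\ge\frac{d(M)+1}{2^{d(M)}}\,v(N).
\]
In particular, $\rho$ is efficient whenever $d(M)\le1$.
\end{theorem}

\begin{proof}
We have $0\le v(\{i\})\le\lo_i\le\rho_i\le\cen(P)_i$, and the coordinates of $\cen(P)$ add up to $v(N)$. This gives \textbf{(SE)}, \textbf{(ND)} and the welfare bound. A symmetry of $V$ is a symmetry of $P$, which gives \textbf{(S)}.

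Let $M$ be a merger of $M'$, and write $P'=P(M')$, $d'=d(M')$ and $m=\lo_\kappa(M)$. By Lemma~\ref{lem:project}, $\sum_{j\in K}\lo_j(M')\le m$. Apply Lemma~\ref{lem:centroid} to $\ell(\pi)=\pi_\kappa-m$:
\[
\sum_{j\in K}\rho_j(M')\le m+\gamma_{d'}\,\ell(L\cen(P'))\le m+\gamma_d\,\ell(\cen(P))=\rho_\kappa(M).\qedhere
\]
\end{proof}

By Proposition~\ref{prop:smooth}, a connected network of constant-product pools gets all of its arbitrage back. Sybil-proofness holds there even against attackers who use other curves.

\subsection{Max-min optimality}

\begin{theorem}\label{thm:upper}
Let $\mathcal M$ be the set of operators, defined on all markets, that satisfy \textbf{(ND)} and \textbf{(SP)}. For every $d\ge0$,
\[
\max_{\varphi\in\mathcal M}\ \inf_{\substack{M:\ d(M)=d\\ v(N)>0}}\frac{W(\varphi,M)}{v(N)}=\frac{d+1}{2^d}.
\]
The upper bound uses only polyhedral positions that trade at most five tokens each.
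\end{theorem}

The recursion of \cite{MD,cost} needs all players to receive the same payment. We cannot assume this, since an operator that reads curves can, for example, favour the pool that pays out the num\'eraire. We hide that pool by passing large random amounts of num\'eraire between neighbours.

\begin{proof}
Theorem~\ref{thm:centroid} gives the lower bound. For the upper bound, fix $\varphi\in\mathcal M$ and put $n=d+1$. For each $l\in[n]$ take two tokens $a_l,b_l$, and let $f_l=e_{a_l}-e_{b_l}$.

\textbf{Rings.} For $1\le k\le n$, consider a list $\omega=(i_j,l_j,t_j)_{j=1}^k$, where the $i_j\in[n]$ are distinct, the $l_j\in[n]$ are distinct, and the $t_j$ are integers. Set $l_{k+1}=l_1$ and $t_{k+1}=t_1+1$. The market $\mathcal R(\omega)$ has the num\'eraire and the tokens $a_{l_j},b_{l_j}$, and player $i_j$ holds
\begin{equation}\label{eq:ring}
\{x: x\le su_j\text{ for some }s\in[0,1]\},\qquad u_j=(t_{j+1}-t_j)e_0+f_{l_{j+1}}-f_{l_j}.
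\end{equation}
The balances of $a_l$ and $b_l$ are both non-negative only if the two players who trade them are used at the same level $s$. These tokens play the role of the \texttt{Execute} flag in \cite{MD}. Since $\sum_ju_j=e_0$, we get $V(\lambda)=\min_i\lambda_i$. So the MEV is $1$, and $P$ is a simplex of dimension $k-1$.

For $k\ge2$, let $\omega^-$ be $\omega$ without its second triple. Merging $i_1$ and $i_2$ under the name $i_1$, with $F=\{a_{l_2},b_{l_2}\}$, gives $\mathcal R(\omega^-)$. Hence
\begin{equation}\label{eq:halve}
\varphi_{i_1}(\mathcal R(\omega))+\varphi_{i_2}(\mathcal R(\omega))\le\varphi_{i_1}(\mathcal R(\omega^-)).
\end{equation}

\textbf{Averaging.} Fix a positive integer $J$ and let $\delta=n/J$. Draw $\omega$ uniformly among the lists of length $k$ with all $t_j\in[J]$, and put $y_{k,j}=\E[\varphi_{i_j}(\mathcal R(\omega))]$.

Moving the first triple to the end and adding one to its last entry does not change the market. After $j-1$ such moves, player $i_j$ comes first, and the law of the list has changed by at most $(j-1)/J$ in total variation. Payments lie in $[0,1]$, so $|y_{k,j}-y_{k,1}|\le\delta$.

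The list $\omega^-$ is uniform among the corresponding lists of length $k-1$, so \eqref{eq:halve} gives $2y_{k,1}-\delta\le y_{k-1,1}$. As $y_{1,1}\le1$, induction yields $y_{k,1}\le2^{1-k}+\delta$. The expected welfare for $k=n$ is therefore at most $n/2^{n-1}+2n\delta$, and some ring does no better. Let $J\to\infty$.
\end{proof}

The flag tokens cannot be bought, so rings are not connected. If the operator depends only on $V$, the same bound holds on a connected cycle of $n$ limit orders, which has the same $V$ as a ring. For general operators on connected markets we have a weaker bound, which matches Theorem~\ref{thm:centroid} at $d=2$.

\begin{proposition}\label{prop:connected}
For every $\varphi\in\mathcal M$ and $d\ge2$, there is a connected market with indeterminacy $d$ and MEV $1$ in which $W(\varphi,M)\le(d+1)/(2d)$.
\end{proposition}

\subsection{Two-token pools and the trilemma}

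The hard instances above tie several tokens together. When each pool trades only two, clearing prices can be chosen in a way that fake tokens cannot influence.

Let $\mathcal S$ be the class of connected markets in which every loss function is submodular, that is, $h_i(p\wedge q)+h_i(p\vee q)\le h_i(p)+h_i(q)$ for all $p,q\ge0$.

\begin{theorem}\label{thm:two}
The class $\mathcal S$ is closed under mergers. It contains every connected market whose positions are finite sums of positions that trade at most two tokens. Each $M\in\mathcal S$ has a coordinatewise least clearing price $p^{\min}$. The operator
\[
\chi_i(M)=\begin{cases}h_i(p^{\min}),&M\in\mathcal S,\\ \lo_i(M),&\text{otherwise,}\end{cases}
\]
satisfies \textbf{(ND)} and \textbf{(SP)} on all markets. On $\mathcal S$ it is efficient and satisfies \textbf{(CP)}.
\end{theorem}

The operator $\chi$ ignores the names of players and of tokens other than the num\'eraire, but it does not satisfy \textbf{(S)}. With the limit orders of Section~\ref{sec:example}, it pays everything to the last order.

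We next show that an operator resisting both Sybils and collusion must pay in proportion to a competitive division. For $c\ge0$, let $C_c=ce_0-\R^\A_+$ be the position that simply gives away $c$ units of num\'eraire. Call a class of markets \emph{closed} if it is closed under mergers and under two elementary Sybil extensions:
\begin{enumerate}
\item[(a)] dividing a position $T$ into $k$ copies of $T/k$;
\item[(b)] dividing a position $T$ that contains $ce_0$, with $c\ge0$, into $C_c$ and $T-ce_0$.
\end{enumerate}

\begin{theorem}\label{thm:trilemma}
Let $\varphi$ satisfy \textbf{(ND)}, \textbf{(SP)} and \textbf{(CP)} on a closed class. Then there is a function $\alpha:\R_+\to[0,1]$ such that
\[
\varphi(M)\in\alpha(v(N))\,P(M)
\]
for every $M$ in the class. The class of all markets, the class of markets with $d=0$, and $\mathcal S$ are closed. Moreover:
\begin{enumerate}
\item On markets with $d=0$, the operators with these three properties are exactly those of the form $\alpha(v(N))\nabla V(\one)$. The only efficient one is $\rho$.
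\item On the class of all markets, the only such operator is zero.
\end{enumerate}
\end{theorem}

So the trilemma of \cite{MD} holds on the class of all markets, even without symmetry. It fails on markets with $d=0$, where $\rho$ is symmetric, Sybil-proof, collusion-proof and efficient.

\section{Withdrawing liquidity}\label{sec:withdraw}

A thin pool on an arbitrage cycle bears a large part of the loss, so an LP might raise its rebate by offering less. The strong monotonicity of \cite{MD} excludes this, since it implies the following property.

\begin{itemize}
\item \textbf{Withdrawal-proofness (WP)}: replacing $T_i$ by a position contained in $T_i$ never increases $\varphi_i$.
\end{itemize}

\begin{proposition}\label{prop:withdraw}
Let $\varphi$ satisfy \textbf{(ND)}, \textbf{(SP)} and \textbf{(WP)} on all markets. For every $n$, the infimum of $W(\varphi,M)/v(N)$ over markets with $n$ players, $d=0$ and $v(N)>0$ is at most $n/2^{n-1}$.
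\end{proposition}

In particular, $\rho$ is not withdrawal-proof. For constant-product pools, however, the gain is small unless the LP holds a large share of some pool.

Consider a constant-product pool $e$ with positive reserves $R_a,R_b$, which credits a fraction $\eta\in(0,1]$ of its input. Selling $\Delta$ units of $a$ to it earns $p_bR_b\eta\Delta/(R_a+\eta\Delta)-p_a\Delta$. Maximizing over $\Delta\ge0$ and over the two directions, and writing $y_a=\sqrt{p_a}$, we find that the loss of the pool is $g_e(y)^2$, where
\[
g_e(y)=\max\Big\{0,\ \sqrt{R_b}\,y_b-\sqrt{R_a/\eta}\,y_a,\ \sqrt{R_a}\,y_a-\sqrt{R_b/\eta}\,y_b\Big\}.
\]
Suppose that a connected market consists of such pools, and that player $i$ holds a share $s_{ie}$ of pool $e$, with $\sum_is_{ie}=1$. By Lemma~\ref{lem:basic} and Proposition~\ref{prop:smooth}, the rebate is found by one convex quadratic program:
\begin{equation}\label{eq:cp}
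\rho_i(M)=\sum_es_{ie}\,g_e(y^*)^2,\qquad y^*\in\operatorname*{argmin}_{y\ge0,\ y_0=1}\ \sum_eg_e(y)^2 .
\end{equation}

\begin{theorem}\label{thm:robust}
In such a market, suppose that $s_{ie}\le s<1$ for every pool $e$. Let player $i$ replace $T_i$ by any position contained in it, and then make any Sybil extension. Under $\rho$, its identities receive at most $\rho_i(M)/(1-s)$ in total.
\end{theorem}

\section{Discussion \& Open questions}

When curves are public and contributions are fixed, the worst-case cost of Sybil-proofness is governed by the indeterminacy of the losses. The number of players matters only as a bound on that indeterminacy. For connected constant-product networks the cost is zero, and the rebate is given by \eqref{eq:cp}.

We have not determined the optimal fraction on connected markets for $d\ge3$. It lies between $(d+1)/2^d$ and $(d+1)/(2d)$. We also do not know whether one Sybil-proof operator can combine the guarantee of $\rho$ with the efficiency of $\chi$ on two-token markets. Finally, gas costs and indivisible transactions destroy convexity, so applying these ideas to order flow auctions would require a substitute for Lemma~\ref{lem:project}.

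\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For $p\in\Pi$ and a feasible $x$, we have $x_0\le p\cdot x\le\sum_i\lambda_ih_i(p)$. For the reverse inequality we may assume $\lambda\ne0$. Then $C=\sum_i\lambda_iT_i$ is a position that does not contain $(V(\lambda)+\varepsilon)e_0$, for any $\varepsilon>0$. Strict separation gives $p$ with $\sup_{x\in C}p\cdot x<p_0(V(\lambda)+\varepsilon)$. Free disposal forces $p\ge0$, and $0\in C$ forces $p_0>0$. Normalizing $p$ proves part 1.

A supergradient at $\one$ is a vector $\pi$ with $V(\lambda)\le V(\one)+\pi\cdot(\lambda-\one)$ for all $\lambda\ge0$. Taking $\lambda=0$ and $\lambda=2\cdot\one$ shows that $\pi\cdot\one=V(\one)$, so the superdifferential is $P(M)$. It is non-empty because $\one$ is an interior point. It is closed and convex, and its points satisfy $\pi_i\ge v(\{i\})\ge0$ and have a fixed sum. Hence it is compact and $d\le|N|-1$.

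Write $h=(h_i)_i$ and let $Z=\{z:z\ge h(p)\text{ for some }p\in\Pi\}$. This set is convex and closed upwards, and $\inf_{z\in Z}\lambda\cdot z=V(\lambda)$ for $\lambda\ge0$. By separation, every $\pi\in P(M)$ lies in its closure. So there are $p^k\in\Pi$ with $h(p^k)\le\pi+o(1)$. Since $H(p^k)\ge\pi\cdot\one$, it follows that $h(p^k)\to\pi$.

By free disposal we can choose $x_i\in T_i$ with $\sum_ix_i=v(N)e_0$. The numbers $h_i(p^k)-p^k\cdot x_i$ are non-negative and their sum tends to zero. Therefore $\pi$ lies in the closed affine space $\{(p\cdot x_i)_i:p\in\R^\A,\ p_0=1\}$, and $d\le|\A|-1$.

If $M$ is connected, each $a\ne0$ has a trade $x$ with $x_a>0$ and $H(p)\ge x_0+p_ax_a$ on $\Pi$. As $H$ is lower semicontinuous, its sublevel sets in $\Pi$ are compact. So $Q(M)$ is non-empty and compact, and $(p^k)$ has a limit point $p$. Lower semicontinuity gives $h(p)\le\pi$, whence $h(p)=\pi$ and $p\in Q(M)$. Conversely, $h(p)\in P(M)$ for every $p\in Q(M)$ by part 1.
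\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:project}]
Players outside $K$ cannot supply tokens in $F$. So in any feasible trade the part executed with $K$ has non-negative $F$-coordinates, and by free disposal we may take them to be zero. It follows that
\[
V_M(\lambda_{-\kappa},t)=V_{M'}(\lambda_{-\kappa},t\one_K),\qquad\text{that is,}\qquad V_M=V_{M'}\circ L^{\top}.
\]
In particular the MEV is unchanged. The chain rule \cite[Theorem 23.9]{rockafellar} states that $\partial(f\circ B)(x)=B^\top\partial f(Bx)$ for a proper concave function $f$ and a linear map $B$ whose range meets the relative interior of the domain of $f$. It applies because $L^\top\one=\one$, and gives $P(M)=L(P(M'))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
By Lemma~\ref{lem:project}, mergers do not increase $d$, so we may assume that each position is itself smooth. Choose $x_i\in T_i$ with $\sum_ix_i=v(N)e_0$. For $p\in Q(M)$ we have $h_i(p)=p\cdot x_i$, since $h_i(p)\ge p\cdot x_i$ and both sides add up to $v(N)$.

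Take $p,q\in Q(M)$ and let $\bar p=(p+q)/2\in Q(M)$. Both $p$ and $\bar p$ vanish outside $B=\supp\bar p$. Partition $B$ into the sets $B_t=\{a\in B:p_a=t\bar p_a\}$. If $\supp x_i$ misses $B$, then $h_i(p)=h_i(\bar p)=0$. Otherwise, by smoothness, $B\cap\supp x_i$ lies in a single $B_t$, and $h_i(p)=th_i(\bar p)$. Let $I_t$ be the set of these players. For $t\ne1$ the num\'eraire is not in $B_t$, so
\[
\sum_{i\in I_t}h_i(\bar p)=\sum_{a\in B_t}\bar p_a\sum_{i\in N}x_{ia}=0 .
\]
Losses are non-negative, so $h_i(p)=h_i(\bar p)=0$ for $i\in I_t$. Thus $h(p)=h(\bar p)$, and in the same way $h(q)=h(\bar p)$. By Lemma~\ref{lem:basic}, $d=0$.

The market $(\lambda_iT_i)_i$ has $d=0$ exactly when $V$ is differentiable at $\lambda$. A concave function is differentiable almost everywhere in the interior of its domain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
Let $k=d+1\ge3$. All offers below are divisible. A \emph{seller} of a token supplies one unit for free and a second unit at price $k-1$. A \emph{buyer} takes up to one unit at price $1$. We use two markets on the num\'eraire and $k$ other tokens.
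\begin{itemize}
\item $M_1$ has one seller of each of these tokens, and a hub that pays $s$ for a basket of $s$ units of each, for $0\le s\le2$.
\item $M_2$ has one buyer of each of these tokens, and a hub that supplies this basket at cost $(k-1)s$, for $0\le s\le2$.
\end{itemize}
Both markets are connected. Near $\one$, in both of them, $V(\lambda)$ is the minimum of the $k$ coordinates other than the hub's. So both have MEV $1$ and indeterminacy $d$.

In $M_1$, merging everybody except one seller, and deleting the other $k-1$ tokens, produces a buyer of that seller's token. In $M_2$, merging everybody except one buyer likewise produces a seller. Assign $k+1$ fixed player names and $k$ fixed token names uniformly at random, and give the merged player the name of the hub. All these two-player markets then have the same law. Let $\sigma$ and $\beta$ be the expected payments to their seller and buyer, so that $\sigma+\beta\le1$.

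Adding the $k$ inequalities \textbf{(SP)} for each market gives
\[
(k-1)\,\E[W(\varphi,M_1)]\le k\beta,\qquad(k-1)\,\E[W(\varphi,M_2)]\le k\sigma .
\]
So for some choice of names, one of the two markets has welfare at most $k/(2(k-1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textbf{Two tokens.} The loss $h$ of a position that trades at most two tokens is a sublinear function of two prices. Submodularity is trivial for comparable points, so take $p=(a,b')$ and $q=(a',b)$ with $0\le a<a'$ and $0\le b<b'$. Put
\[
s=\frac{b(a'-a)}{a'b'-ab},\qquad t=\frac{a(b'-b)}{a'b'-ab}.
\]
Then $s,t\in[0,1]$, $p\wedge q=sp+tq$ and $p\vee q=(1-s)p+(1-t)q$. Sublinearity gives $h(p\wedge q)+h(p\vee q)\le h(p)+h(q)$. The loss of a sum of positions is the sum of their losses, so it is submodular too.

\textbf{Least prices.} For $M\in\mathcal S$, submodularity of $H$ shows that $Q(M)$ is closed under $\wedge$. It is non-empty and compact, so a minimizer of $\sum_ap_a$ on it is its least element. By Lemma~\ref{lem:basic}, $\chi(M)\in P(M)$. Hence $\chi$ is efficient on $\mathcal S$, and on all markets it satisfies \textbf{(ND)} and $\chi_i\ge\lo_i$.

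\textbf{Mergers.} Let $M$ be a merger of $M'\in\mathcal S$. The argument of Lemma~\ref{lem:project} shows that $M$ is connected. Only $K$ can supply the tokens in $F$. Averaging the trades that buy these tokens therefore gives a point of $\sum_{j\in K}T_j$ whose $F$-coordinates are all positive. This is Slater's condition, so Lagrangian duality gives, for every $p\ge0$,
\[
h_\kappa(p)=\sup\Big\{p\cdot y:(y,z)\in\sum_{j\in K}T_j,\ z\ge0\Big\}=\min_{q\in\R^F_+}\sum_{j\in K}h_j(p,q).
\]
Choose minimizers $q,q'$ for $p,p'$, and apply submodularity to $(p,q)$ and $(p',q')$. This shows that $h_\kappa$ is submodular, so $M\in\mathcal S$.

The formula also shows that $Q(M)$ is the coordinate projection of $Q(M')$, so least elements correspond. The players outside $K$ thus receive the same payments in both markets. By efficiency, so does $K$ in total. This proves \textbf{(SP)} and \textbf{(CP)} when $M'\in\mathcal S$. If $M'\notin\mathcal S$, Lemma~\ref{lem:project} gives $\sum_{j\in K}\chi_j(M')=\sum_{j\in K}\lo_j(M')\le\lo_\kappa(M)\le\chi_\kappa(M)$.
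\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trilemma}]
By \textbf{(SP)} and \textbf{(CP)}, every merger preserves the total payment to the merging players. This includes renaming a player. Let $M$ have MEV $w$. If $w=0$, then $\varphi(M)=0$ and $P(M)=\{0\}$, so assume $w>0$.

\textbf{The total.} Merging all players and deleting all tokens but the num\'eraire gives the one-player market $C_w$. So the welfare equals $\alpha w$ for some $\alpha=\alpha(w)\in[0,1]$. Consequently, a player's payment does not change when all the others merge. It depends only on its own position and on the sum of the other positions, and not on names.

\textbf{Gifts.} For $0\le c\le w$, let $G(c)$ be the payment to the first player in the market $(C_c,C_{w-c})$ on the num\'eraire alone. In any market of the class with MEV $w$ and at least two players, a holder of $C_c$ receives $G(c)$, since the others can be merged into $C_{w-c}$. The market $(C_c,C_{c'},C_{w-c-c'})$ shows that $G(c+c')=G(c)+G(c')$ whenever $c+c'\le w$. These markets belong to the class by (b). Thus $G(0)=0$ and $G(w)=\alpha w$. A non-negative additive function on an interval $[0,w]$ is linear, so $G(c)=\alpha c$.

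\textbf{Replication.} Let $\lambda\in[0,1]^N$ be rational and non-zero, with common denominator $k\ge2$. Divide each position in turn into $k$ equal parts. Each division leaves the payments of the other players unchanged, and equal parts receive equal payments. So each part of $T_i$ receives $\varphi_i(M)/k$.

Merge $k\lambda_i$ parts of each $T_i$ into the single position $U=\sum_i\lambda_iT_i$, which then receives $\lambda\cdot\varphi(M)$. Since $V(\lambda)e_0\in U$, we can split off $C_{V(\lambda)}$ by (b). This position receives $\alpha V(\lambda)$, and the remainder receives a non-negative amount. Hence
\[
\lambda\cdot\varphi(M)\ge\alpha V(\lambda).
\]
By homogeneity and monotonicity of $V$, the inequality extends to all $\lambda\ge0$. If $\alpha>0$, it says that $\varphi(M)/\alpha\in P(M)$. If $\alpha=0$, then $\varphi(M)=0$.

\textbf{The three classes.} The class of all markets is clearly closed. The other two are closed under mergers by Lemma~\ref{lem:project} and Theorem~\ref{thm:two}. Operations (a) and (b) preserve $\sum_iT_i$ and the submodularity of losses, so $\mathcal S$ is closed. After (a), the new MEV function is $V$ with $\lambda_i$ replaced by the mean of the $k$ new coordinates. After (b), it is $V(\lambda_{-i},t)+c(s-t)$, where $s$ and $t$ scale $C_c$ and $T_i-ce_0$. Both operations preserve differentiability at $\one$, so the class with $d=0$ is closed.

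On that class $P(M)=\{\nabla V(\one)\}$, and every operator $\alpha(v(N))\nabla V(\one)$ has the three properties by Lemma~\ref{lem:project}. This proves part 1. For part 2, multiply all positions in the proof of Theorem~\ref{thm:upper} by $w$. That proof then gives $\alpha(w)\le n/2^{n-1}$ for every $n$, so $\alpha(w)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:withdraw}]
Fix $r\ge2$ and replace the positions \eqref{eq:ring} by
\[
\{x:x\le su_j-s^re_0\text{ for some }s\in[0,1]\}.
\]
Merging the first two players gives the position generated by the trades $s(u_1+u_2)-2s^re_0$. It is contained in the position of $i_1$ in the modified ring for $\omega^-$. So \textbf{(SP)} followed by \textbf{(WP)} gives \eqref{eq:halve} again. The MEV of each modified ring is at most $1$, and the averaging argument applies unchanged. Thus the infimum of the welfare over modified rings with $n$ players is at most $n/2^{n-1}$.

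In these rings, for $\lambda$ near $\one$,
\[
V(\lambda)=\max_{0\le s\le\min_i\lambda_i}\Big(s-s^r\sum_i\lambda_i^{1-r}\Big)=\Big(1-\frac1r\Big)\Big(r\sum_i\lambda_i^{1-r}\Big)^{-1/(r-1)},
\]
because the maximizer at $\lambda=\one$ is $(rn)^{-1/(r-1)}<1$. This function is differentiable, so $d=0$. Finally, $V(\one)\to1$ as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $M'$ be the market after the attack. Its MEV is at most $v(N)$, and the other players can still generate $v(N\setminus\{i\})$ on their own. So every point of $P(M')$ gives the attacker at most $v(N)-v(N\setminus\{i\})$. The same holds for $\rho(M')\le\cen(P(M'))$. It remains to bound this difference.

Write $g_e^*=g_e(y^*)$ and fix $y\ge0$ with $y_0=1$. Each $g_e$ is convex and non-negative. By the optimality of $y^*$, for $t\in[0,1]$,
\[
\sum_e\big((1-t)g_e^*+tg_e(y)\big)^2\ge\sum_eg_e\big((1-t)y^*+ty\big)^2\ge\sum_e(g_e^*)^2 .
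\]
Differentiating the left side at $t=0$ gives $\sum_eg_e^*g_e(y)\ge\sum_e(g_e^*)^2=v(N)$. Using $\theta a^2\ge2ab-b^2/\theta$ with $\theta=1-s_{ie}$, we obtain
\[
\sum_e(1-s_{ie})\,g_e(y)^2\ge2v(N)-\sum_e\frac{(g_e^*)^2}{1-s_{ie}}=v(N)-\sum_e\frac{s_{ie}}{1-s_{ie}}(g_e^*)^2 .
\]
By Lemma~\ref{lem:basic}, the infimum of the left side over $y$ is $v(N\setminus\{i\})$. With \eqref{eq:cp}, this gives $v(N)-v(N\setminus\{i\})\le\rho_i(M)/(1-s)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{routing} G. Angeris, A. Evans, T. Chitra and S. Boyd. Optimal routing for constant function market makers. In \emph{ACM Conference on Economics and Computation}, 2022.

\bibitem{aubin} J.-P. Aubin. Cooperative fuzzy games. \emph{Mathematics of Operations Research}, 6:1--13, 1981.

\bibitem{berwald} L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen. \emph{Acta Mathematica}, 79:17--37, 1947.

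\bibitem{burnat} F. A. D. Burnat and B. I. Davidson. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663, 2026.

\bibitem{daian} P. Daian et al. Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In \emph{IEEE Symposium on Security and Privacy}, 2020.

\bibitem{debreu} G. Debreu and H. Scarf. A limit theorem on the core of an economy. \emph{International Economic Review}, 4:235--246, 1963.

\bibitem{DH} S. Devorsetz and M. Herlihy. Defensive rebalancing in networks of automated market makers. arXiv:2601.19950, 2026.

\bibitem{dual} T. Diamandis, M. Resnick, T. Chitra and G. Angeris. An efficient algorithm for optimal routing through constant function market makers. In \emph{Financial Cryptography and Data Security}, 2023.

\bibitem{gellekom} J. R. G. van Gellekom, J. A. M. Potters, J. H. Reijnierse, M. C. Engel and S. H. Tijs. Characterization of the Owen set of linear production processes. \emph{Games and Economic Behavior}, 32:139--156, 2000.

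\bibitem{corecenter} J. Gonz\'alez-D\'iaz and E. S\'anchez-Rodr\'iguez. A natural selection from the core of a TU game: the core-center. \emph{International Journal of Game Theory}, 36:27--46, 2007.

\bibitem{lehrer} E. Lehrer. An axiomatization of the Banzhaf value. \emph{International Journal of Game Theory}, 17:89--99, 1988.

\bibitem{cost} B. Mazorra and N. Della Penna. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.

\bibitem{MD} B. Mazorra and N. Della Penna. Towards optimal prior-free permissionless rebate mechanisms, with applications to automated market makers \& combinatorial orderflow auctions. arXiv:2306.17024, 2023.

\bibitem{oneill} B. O'Neill. A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences}, 2:345--371, 1982.

\bibitem{owen} G. Owen. On the core of linear production games. \emph{Mathematical Programming}, 9:358--370, 1975.

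\bibitem{rasheed} Rasheed, P. Desai, Y. Chaurasia and S. Gujar. Shapley value-based approach for redistributing revenue of matchmaking of private transactions in blockchains. arXiv:2502.15420, 2025.

\bibitem{rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{shapleyshubik} L. S. Shapley and M. Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1:111--130, 1971.

\bibitem{otter} E. Shi, M. Zhang, H. Chung and Y. Li. Otter: A provably MEV-resilient automated market maker via surplus redistribution. arXiv:2609.03474, 2026.

\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem{rediswap} M. Zhang, S. Yang and F. Zhang. RediSwap: MEV redistribution mechanism for CFMMs. arXiv:2410.18434, 2024.

\end{thebibliography}
\end{document}
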